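# How many reference forces does elastic far field phase retrieval need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the retrieval of the compressional or shear far field of an elastic source from phaseless data. Each experiment adds a known point force at one fixed point and records the modulus of the far field in all directions over a frequency band. We prove that Lipschitz stable retrieval for sources of arbitrary size needs exactly three forces in the plane. In three dimensions it needs exactly five for compressional waves and seven for shear waves. We also give lower and upper error bounds for every smaller number of forces, for sources of norm at most $M$ in a ball that avoids the reference point. Let $\epsilon$ be the uniform noise level and $L=\log(1/\epsilon)/\log\log(1/\epsilon)$. In three dimensions, with one or two forces too few, the optimal error has order $\epsilon L$ if $M$ is large enough. Two forces, or four for three dimensional shear waves, give $\epsilon L^{\Theta(\log M)}$ for large $M$. With fewer forces no Hölder estimate holds. The lower bounds apply to every reconstruction method.

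**Keywords:** elastic scattering, phaseless far field data, phase retrieval, reference point sources, optimal stability.

**AMS subject classifications:** 35R30, 35P25, 74J25, 41A17.

## 1. Introduction

Inverse source problems for elastic waves arise in seismology and nondestructive testing. With phased multi-frequency data they are linear, and uniqueness and stability are well studied [2]. Often only the modulus of the far field can be measured. A standard remedy is to add known reference objects, which make phase information accessible. We refer to [12, 13, 19] for acoustic waves, [11] for electromagnetic waves and [6, 10] for elastic waves.

For acoustic waves, three strengths of one reference point source give Lipschitz stable phase retrieval, because a point of the plane is stably determined by three distances [13]. Ji and Liu [10] extended this method to planar elasticity. The new difficulty is that the far field of a point force vanishes in certain directions. They obtain uniqueness from three strengths and one polarization [10, Theorem 3.4]. Their Lipschitz estimate [10, Theorem 4.2] uses three strengths for each of three polarizations, that is, nine experiments, each observed on an arc. They indicate that three dimensions can be handled in a similar way.

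In this work we ask how far the number $N$ of experiments can be reduced, and at what cost. Finite dimensional arguments alone cannot decide this. Far fields are analytic, so a method may use good directions to fill in the bad ones. A lower bound therefore requires pairs of actual sources whose data are close at all directions and frequencies.

Let the source have $L^2$ norm at most $M$ and support in a closed ball $B$ that avoids the reference point. Noise and far field error are measured in the uniform norm. The table lists the values of $N$ that lead to each optimal error.

| Optimal error | $\asymp 1$ | $e^{-\Theta(L)}$ | $\epsilon L^{\Theta(\log M)}$ | $\asymp\epsilon L$ | $\asymp\epsilon$ |
|---|---|---|---|---|---|
| 2D, either wave | – | 1 | 2 | – | $\ge3$ |
| 3D, compressional | – | 1 | 2 | 3, 4 | $\ge5$ |
| 3D, shear | 1 | 2, 3 | 4 | 5, 6 | $\ge7$ |

Each entry stands for a lower bound for all complex forces $a_1,\dots,a_N$ and an upper bound for explicit linearly polarized forces. Three conditions apply.

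- The upper bound $e^{-cL}$ assumes that the distance from the reference point to $B$ exceeds the diameter of $B$.
- The exponent $\Theta(\log M)$ refers to $M\to\infty$ with the forces fixed. For our explicit forces we find its exact leading constant.
- The lower bound $c\epsilon L$ assumes $M>|B|^{-1/2}\min_j|a_j|$. If the forces may be chosen after $M$ is known, the Lipschitz thresholds drop by exactly one.

In particular, the nine experiments of [10] can be replaced by three. For large $M$, three strengths with a single polarization lose exactly the factor $L$.

For a single direction, the problem is a case of affine phase retrieval [7, 9], where $\nu+1$ distances determine a point of $\mathbb R^\nu$. That count would suggest three and five forces in three dimensions, two fewer than are needed. Our midpoint identity (2.1) is standard in that theory. The parity argument in Theorem 3.2 is the simplest obstruction to nonsingular bilinear maps, whose role in phase retrieval was developed by Wang and Xu [18]. Qualitative instability in infinite dimensions is known from [1, 4]. Theorem 5.4 quantifies the classical support separation of Fourier holography; see [8, 15, 16] for recent uniqueness and nonuniqueness results. Forming narrow beams with Chebyshev polynomials goes back to Dolph [5]. To our knowledge, the thresholds and rates above are new.

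The paper is organized as follows. Section 2 describes the model. Section 3 constructs the Lipschitz stable experiments. Sections 4 and 5 prove the lower and upper bounds with fewer forces.

## 2. Elastic source scattering problems

### 2.1. Phaseless far field data

Let $d\in\{2,3\}$, $\mu>0$ and $\lambda+2\mu>0$. The frequency $\omega$ ranges over $[\omega_{\min},\omega_{\max}]$, where $0<\omega_{\min}<\omega_{\max}$. The wave numbers are $k_p=\omega/\sqrt{\lambda+2\mu}$ and $k_s=\omega/\sqrt\mu$. Let $K\ge1$ bound both of them on the band.

A compactly supported source $F$, independent of $\omega$, generates the radiating solution of
$$\mu\Delta u+(\lambda+\mu)\operatorname{grad}\operatorname{div}u+\omega^2u=-F .$$
With the usual normalization, its far field patterns are $\Pi_m(\hat x)\widehat F(k_m\hat x)$ for $m=p,s$, where
$$\widehat F(\xi)=\int e^{-i\xi\cdot y}F(y)\,dy,\qquad \Pi_p(\xi)=\frac{\xi\xi^T}{|\xi|^2},\qquad \Pi_s=I-\Pi_p .$$
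The dot product is bilinear. We regard $\mathbb C^d$ as a real Euclidean space with inner product $\langle v,w\rangle=\operatorname{Re}(v\cdot\overline w)$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$. In the plane, $\xi^\perp=(-\xi_2,\xi_1)$.

Fix the wave type $m$ and write $\Pi=\Pi_m$. The points $k_m\hat x$ fill an annulus $\mathbb A=\{k_-\le|\xi|\le k_+\}$. We write $\|\cdot\|$ for the supremum norm on $\mathbb A$ and put $u_F=\Pi\widehat F$. Let $\nu$ be the real dimension of the range of $\Pi(\xi)$, and define $N_*$ by
$$(\nu,N_*)=\begin{cases}(2,3),&d=2,\\ (2,5),&d=3,\ m=p,\\ (4,7),&d=3,\ m=s.\end{cases}$$

A translation multiplies all far fields by a common unimodular factor, so we place the reference point at the origin. After a rotation, the sources are supported in the closed ball $B$ with center $\rho e_1$ and radius $r<\rho$. Set
$$\mathcal F_M=\{F\in L^2(B)^d:\ \|F\|_{L^2}\le M\}.$$

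A *design* is a list of forces $a_1,\dots,a_N\in\mathbb C^d$, with zero allowed. A force $\tau q$ with $\tau\in\mathbb C$ and $q\in\mathbb R^d$, as used in [10], is *linearly polarized*. The $j$th experiment adds $a_j\delta_0$ to $F$ and records the Euclidean length
$$g_{F,j}(\xi)=\big|\Pi(\xi)\big(\widehat F(\xi)+a_j\big)\big|,\qquad \xi\in\mathbb A .$$

**Phase retrieval problem.** *Recover $u_F$ from $g_{F,1},\dots,g_{F,N}$, given with uniform error $\epsilon$.*

Put $\delta(F,F')=\max_j\|g_{F,j}-g_{F',j}\|$ and
$$E(\epsilon)=\sup\big\{\|u_F-u_{F'}\|:\ F,F'\in\mathcal F_M,\ \delta(F,F')\le\epsilon\big\}.$$
Every method has worst case error at least $E(2\epsilon)/2$, as one sees by giving it the average of two data sets. Selecting any source in $\mathcal F_M$ consistent with the data gives error at most $E(2\epsilon)$. Thus $E$ describes the optimal error. Adding a force cannot increase $E$. Also $E(\epsilon)\ge\epsilon$ for small $\epsilon$, because $\delta(F,F')\le\|u_F-u_{F'}\|$.

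All estimates in $\epsilon$ are meant for sufficiently small $\epsilon$. Unless stated otherwise, the positive constants $c,C$ may depend on the fixed quantities, including $M$ and the design. They do not depend on $\epsilon$ or on degrees that tend to infinity.

For two sources, put $G=(F+F')/2$ and $H=(F-F')/2$. Then
$$g_{F,j}^2-g_{F',j}^2=4\langle u_H,\widehat G+a_j\rangle. \tag{2.1}$$
If $F,F'\in\mathcal F_M$ and $\delta(F,F')\le\epsilon$, it follows that
$$G,H\in\mathcal F_M,\qquad \|\langle u_H,\widehat G+a_j\rangle\|\le C\epsilon\quad\text{for all }j. \tag{2.2}$$

### 2.2. Polynomial estimates

Throughout, $L=\log(1/\epsilon)/\log\log(1/\epsilon)$. By Stirling's formula, for every fixed $C>0$,
$$C^n\,n!=\epsilon^{-t+o(1)}\qquad\text{if } n/L\to t>0. \tag{2.3}$$
Let $R=\rho+r$, and let $\mathcal T_n$ denote the Taylor polynomial of degree $n$ at zero. If $f$ is supported in $\{|y|\le R\}$, then
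$$|\widehat f(\xi)-\mathcal T_n\widehat f(\xi)|\le\|f\|_{L^1}\frac{(KR)^{n+1}}{(n+1)!},\qquad|\xi|\le K. \tag{2.4}$$

For a polynomial $Q$, let $|Q|_1$ be the sum of the moduli of its coefficients. We use three classical facts [3, 14]. Their complex versions follow by considering $\operatorname{Re}(e^{i\theta}Q)$.

- **Bernstein.** A trigonometric polynomial $f$ of degree at most $n$ satisfies $\sup|f'|\le n\sup|f|$.
- **Chebyshev.** If $\deg Q\le n$, then $|Q(x)|\le|T_n(x)|\sup_{[-1,1]}|Q|$ for real $|x|\ge1$. Here $T_n\big((t+t^{-1})/2\big)=(t^n+t^{-n})/2$.
- **Markov–Kellogg.** If $\deg Q\le n$, then on a closed ball of radius $r_0$ every unit directional derivative of $Q$ is bounded by $n^2r_0^{-1}\sup|Q|$.

Shrink the ball towards a maximum point of $|Q|$ by the factor $1/(4n^2)$. The last fact gives
$$|Q|\ge\tfrac12\sup|Q|\quad\text{on a sub-ball of radius } r_0/(4n^2). \tag{2.5}$$
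Hence, on a fixed ball of dimension $d'$,
$$\sup|Q|\le Cn^{d'}\|Q\|_{L^2}. \tag{2.6}$$

## 3. Lipschitz stable phase retrieval

Call a design *regular* if, for every direction $\hat x$, the only $v$ in the range of $\Pi(\hat x)$ with $\langle v,a_j-a_1\rangle=0$ for all $j$ is $v=0$. Equivalently, the points $\Pi(\hat x)a_j$ affinely span this range over $\mathbb R$. Regularity is unchanged by reordering the forces or adding the same vector to all of them.

**Theorem 3.1.** *For a regular design there is a constant $C$, depending only on the design, such that*
$$\|u_F-u_{F'}\|\le C\big(1+\|u_F\|+\|u_{F'}\|\big)\,\delta(F,F')$$
*for all sources. In particular, $E(\epsilon)\asymp\epsilon$ for every $M$.*

*Proof.* The pairs $(\hat x,v)$ with $\Pi(\hat x)v=v$ and $|v|=1$ form a compact set. Hence $|v|\le C\max_j|\langle v,a_j-a_1\rangle|$ whenever $\Pi(\hat x)v=v$. Apply this to $v=u_H(\xi)$, and subtract (2.1) for the index $1$ from (2.1) for the index $j$. ∎

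**Theorem 3.2.** *A regular design with $N$ forces exists if and only if $N\ge N_*$. Its forces can be chosen linearly polarized.*

*Proof.* Let $d=2$. Regularity requires $N-1\ge2$. For the converse, put $\zeta=e^{2\pi i/3}$ and
$$a_j=\zeta^j\big(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3\big),\qquad j=1,2,3. \tag{3.1}$$
Let $w=(\cos\theta,\sin\theta)$ be $\hat x$ if $m=p$ and $\hat x^\perp$ if $m=s$. Then
$$w\cdot a_j=\tfrac12e^{i\theta}+\tfrac12e^{-i\theta}\zeta^{2j}. \tag{3.2}$$
These points form an equilateral triangle for every $\theta$, so the design is regular.

Let $d=3$ and $m=p$. Suppose $N\le4$, and let $b_1,b_2,b_3$ be the differences $a_j-a_1$, $j\ge2$, padded with zeros. The determinant of the three real vectors $\operatorname{Re}(e^{i\theta}\overline{b_j})$ changes sign when $\theta$ increases by $\pi$. It therefore vanishes for some $\theta$. Choose $\hat x$ orthogonal to these three vectors. Then $v=e^{i\theta}\hat x$ violates regularity.

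For $N=5$ take
$$0,\quad e_1,\quad ie_2,\quad(1+i)e_3,\quad(1-i)(e_1+e_2+e_3).$$
Write the nonzero forces as $\tau_jq_j$. For $v=h\hat x\ne0$ we have $\langle v,\tau_jq_j\rangle=\operatorname{Re}(h\overline{\tau_j})\,(\hat x\cdot q_j)$. The first factor vanishes for at most one $j$, and the second for at most two. So one of the four products is nonzero.

Let $d=3$ and $m=s$. If $N\le6$, some nonzero $v\in\mathbb C^3\cong\mathbb R^6$ is orthogonal to all the differences. Choose $\hat x$ orthogonal to $\operatorname{Re}v$ and $\operatorname{Im}v$. Then $\Pi(\hat x)v=v$, and regularity fails. The seven forces $0,e_1,ie_1,e_2,ie_2,e_3,ie_3$ are regular for both wave types, since their differences span $\mathbb R^6$. ∎

For the design (3.1), expanding the squared data with (3.2) gives a closed formula:
$$w\cdot u_F=\tfrac23e^{-i\theta}\sum_{j=1}^3\zeta^{2j}g_{F,j}^2-\tfrac12e^{i\theta}. \tag{3.3}$$

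## 4. Lower bounds

### 4.1. Sources with narrow far field patterns

We first estimate the cost of producing a polynomial far field.

**Lemma 4.1.** *There is $C_0=C_0(B,K)$ with the following property. Let $P$ be a $\mathbb C^d$-valued polynomial of degree at most $\ell$, and let $n\ge\max(\ell,1)$. Then some $H\in L^2(B)^d$ satisfies $\mathcal T_n\widehat H=P$ and*
$$\|H\|_{L^2}\le C_0^n\,\ell!\,|P|_1,\qquad \sup_{|\xi|\le K}|\widehat H-P|\le C_0^n\,\frac{\ell!}{n!}\,|P|_1 .$$

*Proof.* Expand a scalar polynomial $Q$ of degree at most $n$ in orthonormal tensor Legendre polynomials on a cube inside $B$. There are at most $(n+1)^d$ terms, and each basis polynomial has $|\cdot|_1\le C^n$. Thus $|Q|_1\le C^n\|Q\|_{L^2(B)}$.

Write $P=\sum p_\alpha\xi^\alpha$. On polynomials of degree at most $n$ with the $L^2(B)$ norm, the map
$$\sum q_\alpha y^\alpha\longmapsto\sum i^{|\alpha|}\alpha!\,p_\alpha q_\alpha$$
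therefore has norm at most $C^n\ell!\,|P|_1$. Apply the Riesz theorem to each component. This gives $H$ with the stated norm bound and with $\int_BHy^\alpha\,dy=i^{|\alpha|}\alpha!\,p_\alpha$ for $|\alpha|\le n$. Hence $\mathcal T_n\widehat H=P$, and (2.4) gives the last estimate. ∎

Call a polynomial field $P$ *admissible* if $\Pi P=P$ on $\mathbb R^d\setminus\{0\}$. The next lemma converts the order of a degeneracy into a power of $L$.

**Lemma 4.2.** *Let $\xi_0\in\mathbb A$, and let $S$ be a real polynomial of degree at most two with*
$$S(\xi_0)=0,\qquad c|\xi-\xi_0|^2\le S(\xi)\le1\quad\text{on }\mathbb A .$$
*Let $P$ be admissible with $P(\xi_0)\neq0$, and let $\kappa\ge1$ be an integer. Suppose that $G\in L^2(B)^d$ satisfies $\|G\|_{L^2}<M$ and*
$$|\langle P,\widehat G+a_j\rangle|\le CS^{\kappa/2}\quad\text{on }\mathbb A,\qquad j=1,\dots,N. \tag{4.1}$$
*Then $E(\epsilon)\ge c\epsilon L^\kappa$.*

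*Proof. Step 1.* We arrange that the fields $v_j=\Pi(\widehat G+a_j)$ do not vanish at $\xi_0$. Apply Lemma 4.1 to $iP(\xi_0+\cdot)$ with a fixed large $n$, and multiply the result by $e^{i\xi_0\cdot y}$. This gives $G_1$ with $\widehat{G_1}=iP+O(|\xi-\xi_0|^\kappa)$. Since $\langle P,iP\rangle=0$, condition (4.1) also holds for $G+tG_1$ with $t\in\mathbb R$.

This replacement adds $itP(\xi_0)$ to $v_j(\xi_0)$. For each $j$ the sum vanishes for at most one $t$. After a small replacement we thus have $\|G\|_{L^2}<M$ and $v_j(\xi_0)\ne0$ for all $j$.

*Step 2.* For all real $t$,
$$\big||v_j+tP|-|v_j-tP|\big|\le C|t|S^{\kappa/2}\quad\text{on }\mathbb A. \tag{4.2}$$
Indeed, $|v_j|\ge c$ in a neighborhood of $\xi_0$. There the left side equals
$$\frac{4|t|\,|\langle P,v_j\rangle|}{|v_j+tP|+|v_j-tP|}\le\frac{2|t|\,|\langle P,v_j\rangle|}{|v_j|},$$
and (4.1) applies. Outside this neighborhood $S\ge c$, and the left side is at most $2|t||P|$.

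*Step 3.* For odd $\ell$, put $Z_\ell=T_\ell(\sqrt S)/\sqrt S$. This is a real polynomial in $\xi$ of degree less than $\ell$, and
$$|Z_\ell|\le\min(\ell,S^{-1/2})\ \text{ on }\mathbb A,\qquad|Z_\ell(\xi_0)|=\ell,\qquad|Z_\ell|_1\le C^\ell .$$
The polynomial $Z_\ell^\kappa P$ has degree at most $\ell'=\kappa\ell+\deg P$. For large $\ell$, Lemma 4.1 with $n=2\ell'$ yields $H_\ell$ with
$$\|H_\ell\|_{L^2}\le C^{\ell'}\ell'!,\qquad\sup_{|\xi|\le K}|\widehat{H_\ell}-Z_\ell^\kappa P|\le C^{\ell'}\frac{\ell'!}{(2\ell')!}\le1 .$$
Set $F_\pm=G\pm\eta H_\ell$ with $\eta>0$. Apply (4.2) at each $\xi$ with $t=\eta Z_\ell(\xi)^\kappa$. For some $C_1\ge2$ independent of $\ell$ and $\eta$, we get
$$\delta(F_+,F_-)\le C_1\eta,\qquad\|u_{F_+}-u_{F_-}\|\ge2\eta\big(\ell^\kappa|P(\xi_0)|-1\big). \tag{4.3}$$

*Step 4.* Take $\eta=\epsilon/C_1$, and let $\ell$ be the largest odd integer with $\ell'\le L/2$. By (2.3), $\|\eta H_\ell\|_{L^2}\le\epsilon^{1/2+o(1)}$. Hence $F_\pm\in\mathcal F_M$ for small $\epsilon$, and (4.3) proves the claim. ∎

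### 4.2. The Lipschitz thresholds

**Theorem 4.3.** *Suppose that the design is not regular, as is always the case when $N<N_*$.*

*(a) If $M>|B|^{-1/2}\min_j|a_j|$, then $E(\epsilon)\ge c\epsilon L$.*

*(b) There are sequences $F_n,F_n'\in L^2(B)^d$, with $\|u_{F_n}\|$ and $\|u_{F_n'}\|$ bounded, such that $\delta(F_n,F_n')\to0$ and $\|u_{F_n}-u_{F_n'}\|\ge1$.*

*Proof.* Order the forces so that $|a_1|$ is smallest, and let $(\hat x,v)$ violate regularity. Put
$$\xi_0=k_+\hat x,\qquad P=|\xi|^2\Pi(\xi)v,\qquad S=\frac{|\xi-\xi_0|^2}{4K^2},\qquad G=-\frac{a_1e^{i\xi_0\cdot y}}{|B|}\ \text{ on }B .$$
Then $\|G\|_{L^2}=|B|^{-1/2}|a_1|$ and $\widehat G(\xi_0)=-a_1$. The smooth functions $\langle P,\widehat G+a_j\rangle$ vanish at $\xi_0$, so (4.1) holds with $\kappa=1$. This proves (a).

For (b), use Steps 1–3 of the previous proof with $\eta=1/(\ell|P(\xi_0)|)$, and let $\ell\to\infty$ in (4.3). The far fields stay bounded because $|Z_\ell|\le\ell$. ∎

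Thus, below $N_*$, the estimate of Theorem 3.1 fails with any modulus of continuity in place of the linear one.

**Corollary 4.4.** *The smallest $N$ for which a single design gives $E(\epsilon)=O(\epsilon)$ for every $M$ is $N_*$. If $M$ is prescribed and the design may depend on it, the smallest $N$ is $N_*-1$.*

*Proof.* The first statement follows from Theorems 3.1, 3.2 and 4.3.

Fix $M$. If $N\le N_*-2$, append the zero force. The enlarged design is not regular, so Theorem 4.3(a) gives $E(\epsilon)\ge c\epsilon L$ for it, and hence for the original design.

If $N=N_*-1$, translate a regular design into the form $(0,b_1,\dots,b_N)$ and use the forces $tb_j$ with $t>0$. By (2.2),
$$c_0t|u_H|\le\max_j|\langle u_H,tb_j\rangle|\le C\epsilon+|B|^{1/2}M|u_H|,$$
where $c_0>0$ depends only on the $b_j$. It suffices to take $t>|B|^{1/2}M/c_0$. ∎

### 4.3. At most $\nu$ forces

**Lemma 4.5.** *Given fewer than $\nu$ vectors $b_j\in\mathbb C^d$, there is an admissible $P\not\equiv0$ with $\langle P,b_j\rangle\equiv0$ for all $j$.*

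*Proof.* Identify $\mathbb C^d$ with $\mathbb R^{2d}$. Over the field $\mathbb R(\xi)$ of rational functions, $\Pi$ is an idempotent matrix of trace $\nu$, so it has rank $\nu$. Fewer than $\nu$ homogeneous linear equations have a nonzero solution in its range. Clearing denominators gives $P$. ∎

For $N=\nu$ we measure the loss by the exponents
$$\gamma_-(M)=\liminf_{\epsilon\to0}\frac{\log(E(\epsilon)/\epsilon)}{\log L},\qquad\gamma_+(M)=\limsup_{\epsilon\to0}\frac{\log(E(\epsilon)/\epsilon)}{\log L}.$$
The *two-strength design* is $(e_1,ie_1)$ if $\nu=2$, and $(e_1,ie_1,e_2,ie_2)$ if $\nu=4$.

**Theorem 4.6.** *Every fixed design with $N=\nu$ satisfies*
$$\liminf_{M\to\infty}\frac{\gamma_-(M)}{\log M}\ge\frac1{\log(2\rho/r)}.$$
*For the two-strength design, the right side can be replaced by $4/\log(\rho/r)$.*

*Proof.* In this proof the constants in the $L^2$ bounds are independent of $M$, $\kappa$ and $\ell$.

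Apply Lemma 4.5 to the $\nu-1$ differences $a_j-a_1$. Pick $\xi_0\in\mathbb A$ with $P(\xi_0)\ne0$. Chebyshev's inequality on the $y_1$-axis and (2.6) give
$$|Q(0)|\le C\kappa^d(2\rho/r)^\kappa\|Q\|_{L^2(B)},\qquad\deg Q<\kappa .$$
So there is $f\in L^2(B)$ with $\int_BfQ=Q(0)$ for these $Q$, and $\|f\|_{L^2}\le C\kappa^d(2\rho/r)^\kappa$.

Put $G=-a_1e^{i\xi_0\cdot y}f$. Then $\widehat G+a_1=O(|\xi-\xi_0|^\kappa)$, so (4.1) holds with $S=|\xi-\xi_0|^2/(4K^2)$. Lemma 4.2 gives $\gamma_-(M)\ge\kappa$ whenever $M>C\kappa^d(2\rho/r)^\kappa$. This proves the first claim.

For the two-strength design we place the beam at the edge of the band. Put
$$\xi_0=k_+e_1,\qquad S=\frac{k_+-\xi_1}{2k_+}.$$
On $\mathbb A$ we have $S\le1$ and $|\xi-\xi_0|^2\le4k_+^2S$. Let $P=(1+i)V$, where
$$V=\xi\ \ (m=p),\qquad V=\xi^\perp\ \ (d=2,\ m=s),\qquad V=(\xi_3,\xi_3,-\xi_1-\xi_2)\ \ (d=3,\ m=s).$$
Then $P$ is admissible, $P(\xi_0)\neq0$, and $\langle P,a_j\rangle=V_1$ for all $j$. For $G=-\frac{1+i}2fe_1$ with scalar $f$,
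$$\langle P,\widehat G+a_j\rangle=V_1\big(1-\operatorname{Re}\widehat f\,\big). \tag{4.4}$$

Fix $0<r'<r$ and put $J=[\rho-r',\rho+r']$. Choose $h>0$ with $J\times[-h,h]^{d-1}\subset B$. An even polynomial $Q(t)$ of degree less than $2\ell$ is a polynomial of degree less than $\ell$ in
$$X(t)=\frac{\rho^2+r'^2-t^2}{2\rho r'}.$$
We have $X(J)=[-1,1]$ and $X(0)=\frac12(\rho/r'+r'/\rho)$. Chebyshev's inequality and (2.6) give $|Q(0)|\le C\ell(\rho/r')^\ell\|Q\|_{L^2(J)}$. Representing $Q\mapsto Q(0)$ on the real even polynomials yields a real $f_1\in L^2(J)$ with
$$\operatorname{Re}\widehat{f_1}(t)=1+O(t^{2\ell}),\qquad\|f_1\|_{L^2}\le C\ell(\rho/r')^\ell .$$
In the same way, (2.6) yields $\psi\in L^2(-h,h)$ with $\widehat\psi(t)=1+O(t^{4\ell})$ and $\|\psi\|_{L^2}\le C\ell$. Set
$$f(y)=e^{ik_+y_1}f_1(y_1)\prod_{j=2}^d\psi(y_j).$$
On $\mathbb A$ we have $|\xi_1-k_+|=2k_+S$ and $\xi_j^2\le4k_+^2S$ for $j\ge2$. Hence $\operatorname{Re}\widehat f=1+O(S^{2\ell})$.

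By (4.4), Lemma 4.2 applies with $\kappa=4\ell$ whenever $M>C\ell^d(\rho/r')^\ell$. Let $M\to\infty$ and then $r'\to r$. ∎

**Theorem 4.7.** *For every $M$ and every design with $N<\nu$, we have $E(\epsilon)\ge e^{-CL}$. In particular, no Hölder estimate holds. If $\nu=4$ and $N=1$, then $E(0)>0$.*

*Proof.* Apply Lemma 4.5 to the forces themselves. Then $|\Pi a_j+tP|=|\Pi a_j-tP|$ for all real $t$. Take $n=\lceil2L\rceil$. Lemma 4.1 and (2.3) give $H$ and $C\ge1$ with
$$\|H\|_{L^2}\le C^n,\qquad\sup_{|\xi|\le K}|\widehat H-P|\le\epsilon/2 .$$
Let $\eta=\min(1,M)C^{-n}$. The sources $\pm\eta H$ lie in $\mathcal F_M$, and their data differ by at most $\epsilon$. Their far fields differ by at least $2\eta(\|P\|-\epsilon)$. This proves the bound, which excludes Hölder estimates because $e^{-CL}=\epsilon^{o(1)}$.

Now let $\nu=4$ and $N=1$. Put $b=\overline{a_1}$, or $b=e_1$ if $a_1=0$. Let $F=\operatorname{curl}(\psi b)$, where $\psi$ is a nonzero test function in the interior of $B$, scaled so that $F\in\mathcal F_M$. Then $u_F=i\widehat\psi\,\xi\times b$, which is not identically zero on $\mathbb A$, and $\langle u_F,a_1\rangle=0$. So $F$ and $-F$ have identical data. ∎

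**Remark 4.8.** The projection $I-\Pi$ annihilates admissible fields, and all our approximations hold on $|\xi|\le K$. Hence the pairs used to bound $E(\epsilon)$ from below have far fields of the other wave type that differ by at most $\epsilon$. These lower bounds therefore persist if the other wave is also measured with noise level $\epsilon$, even with its phase.

## 5. Stability with fewer forces

Throughout this section $F,F'\in\mathcal F_M$ satisfy $\delta(F,F')\le\epsilon$, and $G,H$ are as in (2.2). We must estimate $u_H=(u_F-u_{F'})/2$.

**Lemma 5.1.** *(a) If $\nu=2$ and $q$ is a real unit vector, then*
$$\|u_H\|\le CL\big(\|q\cdot u_H\|+\epsilon\big).$$
*If $\nu=4$, then*
$$\|u_H\|\le CL\big(\|e_1\cdot u_H\|+\|e_2\cdot u_H\|+\epsilon\big).$$

*(b) Let $D$ be smooth. Suppose that on $\mathbb A$ its derivatives up to order $\kappa+1$ are bounded by $C_1$, and $\max_{|\alpha|\le\kappa}|\partial^\alpha D|\ge c_1>0$ at every point. Then*
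$$\|u_H\|\le CL^{2\kappa}\big(\|Du_H\|+\epsilon\big),$$
*uniformly over such $D$.*

*Proof.* By (2.3) and (2.4), the polynomial $|\xi|^2\Pi\,\mathcal T_{\lceil2L\rceil}\widehat H$ differs from $|\xi|^2u_H$ by at most $C\epsilon$ on $\mathbb A$. Let $Q$ be one of its components. It has degree at most $n=\lceil2L\rceil+2$.

(a) Let $q'$ be a real unit vector. Every point of $\mathbb A$ lies on a circle in $\mathbb A$ of the form $k(q'\cos\theta+q''\sin\theta)$, with $q''$ a unit vector orthogonal to $q'$. On this circle $Q\cos\theta$ is a trigonometric polynomial of degree at most $n+1$ that vanishes at the zeros of $\cos\theta$. The distance from $\theta$ to these zeros is at most $\frac\pi2|\cos\theta|$. Bernstein's inequality gives $|Q|\le\frac\pi2(n+1)\sup|Q\cos\theta|$. Therefore
$$\|u_H\|\le CL\big(\|(q'\cdot\xi)u_H\|+\epsilon\big).$$
If $\nu=2$, then $|q\cdot u_H|=|q'\cdot\xi|\,|u_H|/|\xi|$, with $q'=q$ for $m=p$ and $q'=q^\perp$ for $m=s$. If $\nu=4$, take $q'=e_3$ and use $\xi\cdot u_H=0$.

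(b) The annulus is a union of closed balls of radius $r_0=(k_+-k_-)/2$. By (2.5), $|Q|\ge\|Q\|/2$ on a ball in $\mathbb A$ of radius $t=r_0/(4n^2)$. Expand $D$ to order $\kappa$ at its center. Equivalence of norms on polynomials of degree at most $\kappa$ shows that $\sup|D|\ge ct^\kappa-Ct^{\kappa+1}$ on this ball. Hence $\|Q\|\le Cn^{2\kappa}\|DQ\|$ for large $n$, and the claim follows. ∎

**Theorem 5.2.** *If $\nu=2$, take the forces $\tau_1q,\tau_2q,\tau_3q$, where $q$ is a real unit vector and the $\tau_j\in\mathbb C$ are not collinear. If $\nu=4$, take $0,e_1,ie_1,e_2,ie_2$. Then $E(\epsilon)\le C\epsilon L$ for every $M$. If $M>|B|^{-1/2}\min_j|a_j|$, then $E(\epsilon)\asymp\epsilon L$.*

*Proof.* By (2.2), $\|\langle u_H,a_j-a_1\rangle\|\le C\epsilon$. If $\nu=2$, this bounds $\|q\cdot u_H\|$ by $C\epsilon$. If $\nu=4$, it bounds $\|e_1\cdot u_H\|$ and $\|e_2\cdot u_H\|$ by $C\epsilon$. Lemma 5.1(a) gives the upper bound.

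Neither design is regular. In the first, $\Pi(\hat x)q=0$ for some $\hat x$. The second has fewer than $N_*$ forces. Theorem 4.3(a) gives the lower bound. ∎

The last two results use the following estimate. Let $\Gamma$ be a fixed polynomial of degree at most two, and let $\varphi$ be any polynomial. Leibniz' rule gives
$$\varphi(i\partial_\xi)\big[\Gamma(\xi)e^{-i\xi\cdot y}\big]=e^{-i\xi\cdot y}\sum_{|\beta|\le2}\frac{\partial^\beta\varphi(y)}{\beta!}\,(i\partial_\xi)^\beta\Gamma(\xi).$$
Hence, for compactly supported $f$ and with $C$ depending only on $\Gamma$ and $K$,
$$\|\varphi(i\partial)(\Gamma\widehat f\,)\|\le C\|f\|_{L^1}\max_{|\beta|\le2}\ \sup_{\operatorname{supp}f}|\partial^\beta\varphi| . \tag{5.1}$$

With only $\nu$ forces, the data at a single point $\xi$ leave a reflection ambiguity. Nevertheless only a power of $L$ is lost.

**Theorem 5.3.** *For the two-strength design, $\gamma_+(M)<\infty$ for every $M$, and*
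$$\lim_{M\to\infty}\frac{\gamma_-(M)}{\log M}=\lim_{M\to\infty}\frac{\gamma_+(M)}{\log M}=\frac4{\log(\rho/r)}.$$

*Proof.* Put $w_j=\widehat G+a_j$ and
$$D(\xi)=\begin{cases}\operatorname{Im}\big(\overline{\xi\cdot w_1}\ \ \xi\cdot w_2\big),&m=p,\\ \operatorname{Im}\big(\overline{\xi^\perp\cdot w_1}\ \ \xi^\perp\cdot w_2\big),&d=2,\ m=s,\\ \det_{\mathbb R^6}(w_1,w_2,w_3,w_4,\xi,i\xi),&d=3,\ m=s.\end{cases}$$
The last determinant refers to the basis $e_1,ie_1,e_2,ie_2,e_3,ie_3$. In each case $|D|/|\xi|^2$ is the $\nu$-dimensional volume spanned by the bounded vectors $\Pi w_j$ in the range of $\Pi(\xi)$. Cramer's rule and (2.2) give
$$\|Du_H\|\le C\epsilon. \tag{5.2}$$

The expression $D$ is real multilinear and alternating in the $w_j$, so all terms containing $\widehat G$ twice vanish. Thus
$$D=\xi_\sigma^2+\operatorname{Re}\big(\Gamma(\xi)\cdot\widehat G(\xi)\big).$$
Here $\sigma=1,2,3$ in the three cases, and $\Gamma$ is a fixed vector of quadratic polynomials.

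We now bound the order to which $D$ can vanish. For $\ell\ge1$ let
$$X(t)=\frac{\rho^2+r^2-t^2}{2\rho r},\qquad\varphi(y)=y_\sigma^2\,\frac{T_\ell(X(y_1))}{T_\ell(X(0))}.$$
Then $\deg\varphi=2\ell+2$ and $\varphi(i\partial)\xi_\sigma^2=-2$. On $B\cup(-B)$ we have $|X(y_1)|\le1$, while $T_\ell(X(0))\ge\frac12(\rho/r)^\ell$. By Markov's inequality, the derivatives of $\varphi$ up to order two are at most $C\ell^4(r/\rho)^\ell$ on this set.

The conjugate of $\widehat G$ is the transform of $\overline{G(-y)}$, which is supported in $-B$. So (5.1) gives
$$|\varphi(i\partial)D|\ge2-C_2M\ell^4(r/\rho)^\ell\quad\text{on }\mathbb A,$$
with $C_2$ independent of $M$, $\ell$ and $G$. Let $\ell$ be the least positive integer for which the right side is at least $1$. Then $\ell=(1+o(1))\log M/\log(\rho/r)$ as $M\to\infty$.

Lemma 5.1(b) now applies with $\kappa=2\ell+2$ and $c_1=1/|\varphi|_1$, uniformly for $G\in\mathcal F_M$. With (5.2) it yields $E(\epsilon)\le C\epsilon L^{4\ell+4}$. Theorem 4.6 supplies the matching lower bound. ∎

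**Theorem 5.4.** *Assume $\rho>3r$. Take the single force $e_1$ if $\nu=2$, and the forces $e_1,e_2$ if $\nu=4$. Then $e^{-CL}\le E(\epsilon)\le e^{-cL}$ for every $M$.*

*Proof.* The lower bound is Theorem 4.7. For either force $a$, write
$$\Psi:=|\xi|^2\langle u_H,\widehat G+a\rangle=\Psi_1+\Psi_2,\qquad\Psi_1=\tfrac12|\xi|^2\,a\cdot u_H .$$
By (2.2), $\|\Psi\|\le C\epsilon$. Both parts are finite sums of terms $\Gamma\widehat f$ with fixed quadratic $\Gamma$ and $\|f\|_{L^1}\le C$. For $\Psi_1$, each $f$ is supported in $B$. For $\Psi_2$, each is supported in $-B$ or in $B-B=\{|y|\le2r\}$. The first coordinates of these supports lie in the disjoint intervals
$$I_1=[\rho-r,\rho+r]\quad\text{and}\quad I_2=[-\rho-r,2r],$$
respectively.

Enclose the intervals in the interiors of two disjoint closed discs. By Walsh's theorem [17], a function holomorphic near the union of these discs is approximated on it by polynomials of degree at most $\ell$ with error $Ce^{-c\ell}$. Approximate the function that equals $1$ on the first disc and $0$ on the second, and call the polynomials $\chi_\ell$. Cauchy's estimates give the same rate for the first two derivatives on $I_1\cup I_2$, and also $|\chi_\ell|_1\le C^\ell$. Applying (5.1) with $\chi_\ell-1$ to $\Psi_1$ and with $\chi_\ell$ to $\Psi_2$, we obtain
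$$\|\Psi_1-\chi_\ell(i\partial_1)\Psi\|\le Ce^{-c\ell}. \tag{5.3}$$

Take $\ell=\lfloor L/4\rfloor$ and $n=\lceil2L\rceil$. Replace each $\widehat f$ in $\Psi$ by $\mathcal T_n\widehat f$ to obtain a polynomial $Q$ of degree at most $n+2$. Apply (2.4) to $y_1^jf$ with degree $n-j$, and use Leibniz' rule and (2.3). This gives
$$\|\partial_1^j(\Psi-Q)\|\le\frac{C^n}{(n-\ell)!}\le\epsilon,\qquad0\le j\le\ell .$$
In particular $\|Q\|\le C\epsilon$. Iterating the Markov–Kellogg inequality on the balls that fill $\mathbb A$ gives
$$\|\partial_1^jQ\|\le(Cn^2)^\ell\,\epsilon=\epsilon^{1/2+o(1)},\qquad0\le j\le\ell .$$
Hence $\|\chi_\ell(i\partial_1)\Psi\|\le\epsilon^{1/2+o(1)}$. By (5.3), $\|a\cdot u_H\|\le Ce^{-cL}$. Lemma 5.1(a) finishes the proof after decreasing $c$. ∎

Since adding forces cannot increase $E$, Theorems 3.1, 3.2 and 5.2–5.4 give the upper bounds in the last four columns of the table. The upper bound in the first column is the trivial estimate $E\le2|B|^{1/2}M$. The lower bounds are Theorems 4.3, 4.6 and 4.7, together with $E(\epsilon)\ge\epsilon$.

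## 6. Concluding remarks

We have found the exact number of reference forces at one point that Lipschitz stable phase retrieval requires, and the cost of using fewer. In the plane, the zeros of the reference far field need no extra experiment if polarization and strength are rotated together. In three dimensions they force two extra experiments. For large $M$, analyticity compensates for their absence only up to the factor $L$.

Formula (3.3) is pointwise, so it also applies to scattering by a planar rigid body. By [10, Theorem 2.3], the scattered far field caused by a point force at distance $\ell$ from the body is $O(\ell^{-1/2})$. The three forces (3.1) therefore give the error $C\epsilon+O(\ell^{-1/2})$, which [10, Theorem 4.3] obtains with nine. Our lower bounds concern sources only. They also leave open the thresholds for forces placed at different points, and for measurements that resolve the individual components of a shear wave.
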